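\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsfonts,amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\usepackage{algorithmicx}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\mainmatter

\title{Nearly Optimal $k$-Machine Algorithms for Heat Kernel Pagerank and Local
Clusters in Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Heat Kernel Pagerank on $k$ Machines}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
In the $k$-machine model, the $n$ vertices of a graph are assigned at random to
$k$ machines, and each pair of machines exchanges $O(\log n)$ bits per round.
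Algorithms that compute a diffusion by passing tokens pay for every step of a
walk, and algorithms based on linear algebra pay for the density of the graph.
We remove both costs for undirected graphs with polynomially bounded weights.
For any seed and any diffusion parameter, we compute heat kernel pagerank in
$\Ot(1+n/(\epsilon^2k^2))$ rounds, with $\ell_1$ error $\epsilon$ and with
relative error $\epsilon$ on every entry above $1/n$. The same number of rounds
gives a spectral sparsifier, and gives every entry of the global PageRank vector
to relative error $\epsilon$ for any reset probability. If a set of volume at
most $\varsigma$ has Cheeger ratio $\phi$, and $\varsigma^{1+\eta}$ is small
compared to the volume of the graph, then from seeds making up half of its
volume we find a set of volume $O(\varsigma^{1+\eta})$ and Cheeger ratio
$O(\sqrt{\phi/\eta})$ in $\Ot(1+n/k^2)$ rounds. The bounds for clustering and
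for heat kernel pagerank with a small constant $\epsilon$ are optimal in the
worst case, up to logarithmic factors. The main tool is a sparsifier which is
adapted to the seed and preserves its diffusion with relative error.
\end{abstract}

\section{Introduction}

Large graphs are commonly stored by hashing their vertices to a moderate number
of machines, and the cost of analyzing them is then dominated by communication.
The $k$-machine model of Klauck et al.~\cite{knpr} describes this situation.
Its $\Theta(k^2)$ links can move one word per vertex of an $n$-vertex graph in
about $n/k^2$ rounds, and this many rounds are needed just to decide
connectivity. It is natural to ask which problems can be solved at that cost.

Chung and Simpson~\cite{cs} raised two problems in this model. The first is to
compute the \emph{heat kernel pagerank} of a seed vertex, which is the
distribution of a continuous-time random walk at a time $t$. The second is to
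find a \emph{local cluster}, a set of small Cheeger ratio, starting from a seed.
A cluster of Cheeger ratio $\phi$ is detected by diffusing for time about
$1/\phi$. The most pronounced clusters therefore call for the longest walks, and
one would like a running time in which $t$ does not appear.

There are two obstacles. Simulating walks step by step takes at least $t$
rounds. Linear system solvers avoid long walks, but they multiply vectors by the
adjacency matrix. On a dense graph, the direct way to do this sends the value at
every vertex to every machine, which takes $n/k$ rounds. Passing to a spectral
sparsifier does not by itself help. In a sparsifier of the complete graph, a
constant fraction of the heat at time $1$ sits on the few surviving neighbors of
the seed, so the answer is far from correct in $\ell_1$.

In this paper we overcome both obstacles for undirected graphs with polynomially
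bounded weights. For constant accuracy we solve both problems in $\Ot(1+n/k^2)$
rounds, whatever the values of $t$ and $\phi$, the number of edges, and the
maximum degree. In particular, $\sqrt n$ machines finish in a polylogarithmic
number of rounds. We also prove lower bounds that match up to logarithmic
factors.

Our approach is to build a sparsifier for the seed at hand. An edge is kept with
probability proportional to its weight times the sum of two terms. One is its
effective resistance. The other measures how much the square root of the
diffusion changes across the edge. We prove that such a sample preserves the
diffusion with relative error. The rule needs only a rough estimate of the
diffusion, so the estimate and the sample can be improved together. Finally,
both terms are squared Euclidean distances. This lets two machines sample the
edges between them at a cost proportional to the size of the sample, although
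neither machine knows the sampling probabilities.

\subsection{Related Work}

Klauck et al.~\cite{knpr} compute PageRank with reset probability $\alpha$ in
$\Ot(n/(\alpha k))$ rounds. Pandurangan, Robinson and Scquizzato obtain
$\Ot(n/k^2)$ rounds for connectivity~\cite{prs1}, and for PageRank with constant
$\alpha$~\cite{prs2}. Their PageRank algorithm, which unlike ours also applies
to directed graphs, advances tokens for $O(\alpha^{-1}\log n)$ iterations. For
long diffusions on a graph with $m$ edges, the best bound we know how to
assemble from earlier work is $\Ot(1+\min\{m/k^2,n/k\})$. One either simulates a
parallel solver~\cite{akp,ps}, or gathers a sketch~\cite{klmms} at one machine
and uses it as a preconditioner. We improve on this by a factor of up to $k$.
The massively parallel random walk algorithms of~\cite{lmos,klnt} take few
rounds, but in a model where all the edges can be moved in each round.

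The bounds stated in~\cite{cs} do not involve $t$, because every walk there is
stopped after $O(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ steps. This is
harmless for bounded $t$, but it is not valid for all $t$. If a path longer than
the cutoff joins the seed to the center of a large star, then the center
eventually holds about half of the heat, and no token reaches it.
Theorem~\ref{thm:lowerentry} shows that, on the graphs we allow, a bound holding
for all $t$ must be $\tilde\Omega(n/k^2)$.

Local clustering by diffusion was developed in~\cite{st,acl}. The tradeoff
between volume and Cheeger ratio that we achieve is due to Oveis Gharan and
Trevisan~\cite{ot} and Kwok and Lau~\cite{kl}. Our contribution to that problem
is the number of rounds. Orecchia, Sachdeva and Vishnoi~\cite{osv} reduce the
heat kernel to linear systems. We need a version of their reduction which
tolerates entrywise relative errors.

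Sampling by effective resistance is due to Spielman and Srivastava~\cite{ss}.
We use the gradual removal of a regularizer from~\cite{lmp,klmms}, and the idea
of finding edges by sketching potential differences from~\cite{klmms,knst}. The
sketch itself combines CountSketch~\cite{ccf} with precision
sampling~\cite{ako}. Our Lemma~\ref{lem:influence}(b) is a relative-error
counterpart of the localization of electrical flows of Schild, Rao and
Srivastava~\cite{srs}, for which an entropy proof is given in~\cite{gns}. Li and
Schild~\cite{ls} earlier combined localization with a martingale to sparsify a
graph with respect to a subspace.

\section{The Setting and Our Contributions}

\subsection{Model of Computation}\label{sec:model}

\subsubsection{The $k$-machine model.}
The input is an undirected graph $G$ on $V=\{1,\dots,n\}$ with positive integer
weights $w_e\le n^{O(1)}$. Loops are allowed, and every vertex has positive
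degree. There are $k$ machines, $2\le k\le n$. Each vertex is assigned
independently and uniformly to a \emph{home} machine, which knows its incident
edges, their weights, and the homes of its neighbors. In a round, each pair of
machines may exchange $O(\log n)$ bits. Local computation is free. An input or
output value attached to a vertex is held by its home.

The notation $\Ot$ hides powers of $\log n$. \emph{High probability} means
$1-n^{-c}$ for any desired constant $c$, over the partition and the coins. We
describe the algorithms with public coins. There are only $2^{n^{O(1)}}$ inputs,
so Newman's argument~\cite{newman} replaces these by $O(\log n)$ random bits,
which one machine broadcasts.

The parameters $\epsilon,\delta,\phi$ lie in $[n^{-O(1)},1]$, and numbers are
kept to $O(\log n)$ bits. All linear systems below have polynomially bounded
condition number and are solved to accuracy $n^{-C}$ for a large constant $C$.
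Negative values caused by rounding are set to zero, and distributions are
renormalized. Each use of a computed value has either a constant factor or an
inverse polynomial additive term to spare, so we suppress these errors.

\subsubsection{Parallel subroutines.}
A PRAM algorithm with work $W\le n^{O(1)}$ and polylogarithmic depth can be run
in $\Ot(1+W/k^2)$ rounds, provided each machine holds $\Ot(k+W/k)$ words of its
input and output; see~\cite{akp}. Indeed, schedule it on $k^2$ processors with
exclusive reads and writes, give $k$ processors to each machine, and hash the
memory cells to random machines. With high probability each step puts
$O(\log n)$ requests on each link.

We use this for sorting, for prefix sums, and for the solver of Peng and
Spielman~\cite{ps}. The latter solves a symmetric diagonally dominant system
with $m'$ nonzero entries and polynomial condition number, to the accuracy
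above, with work $\Ot(m')$ and polylogarithmic depth.

Edge lists are sorted before they are passed to a subroutine. The vectors and
subgraphs that our algorithms are meant to compute are then functions of the
input and the coins alone, and so are independent of the partition. We show that
each step reproduces this ideal execution with high probability, and take a
union bound over the steps.

\subsection{Local Clusters and Heat Kernel Pagerank}\label{sec:defs}

Let $A$ be the weighted adjacency matrix, $d=A\one$ the vector of degrees, and
$D$ the diagonal matrix of degrees. Put $P=D^{-1}A$ and $L=D-A$. For an edge
$e=xy$, with a fixed orientation, write $\nabla_e a=a(x)-a(y)$. Then
$a^TLb=\sum_e w_e\nabla_ea\,\nabla_eb$. Loops do not contribute to $L$ and are
omitted whenever we sum over or sample edges. We write $\chi_v$ for the
indicator vector of $v$, and $\vol(S)=\sum_{v\in S}d_v$.

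\subsubsection{Heat kernel pagerank and PageRank.}
Let $f$ be a probability distribution on $V$, written as a row vector. Its heat
kernel pagerank is
\[
\rho_{t,f}=fH_t,\qquad H_t=e^{-t(I-P)}.
\]
We write $\rho_{t,s}$ when $f$ is concentrated on a seed $s$. The matrix
$\HH_t=D^{1/2}H_tD^{-1/2}$ is symmetric. The PageRank of $f$ with reset
probability $\alpha$ is $\pr_{\alpha,f}=\alpha f(I-(1-\alpha)P)^{-1}$. It is
called \emph{global} when $f$ is uniform. For $\lambda>0$ define
\[
K=L+\lambda D,\quad \Gamma=K^{-1},\quad Q=\lambda\Gamma D,\quad
R_{xy}=(\chi_x-\chi_y)^T\Gamma(\chi_x-\chi_y).
\]
Then $Q=\int_0^\infty\lambda e^{-\lambda\tau}H_\tau\,d\tau$ is stochastic, and
$\pr_{\alpha,f}=fQ$ for $\lambda=\alpha/(1-\alpha)$. The resistances satisfy
$\sum_e w_eR_e=\mathrm{tr}(\Gamma L)\le n$.

The nonzero eigenvalues of $I-P$ lie between $1/(n\,\vol(V))$ and
$2$~\cite{chung}. Hence moving $t$ or $\lambda$ to the nearest point of
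$[n^{-C'},n^{C'}]$ changes each entry of $H_t$ or $Q$ by at most $n^{-C}$, if
$C'$ is large enough. Our algorithms do this first, and so we assume that $t$
and $\lambda$ lie in such a range.

\subsubsection{Cheeger ratio.}
The Cheeger ratio of a set $S$ is
$\Phi(S)=w(\partial S)/\min\{\vol(S),\vol(V\setminus S)\}$, where
$w(\partial S)$ is the weight of the edges leaving $S$. A \emph{sweep} of a
function examines the sets on which it exceeds a threshold.

\subsubsection{Samples.}
A \emph{sample with probabilities $p_e$} keeps each edge independently with
probability $p_e$ and gives it weight $w_e/p_e$. We write $\tilde L$ for its
Laplacian, $\tilde K=\tilde L+\lambda D$, and
$\tilde Q=\lambda\tilde K^{-1}D$. The matrix $D$ is always that of $G$. If
$p_e\ge\min\{1,rw_eR_e\}$, then the matrix Bernstein inequality gives, for
$0<\gamma\le1$,
\begin{equation}\label{eq:matrix}
\Pr\big[\,\|K^{-1/2}(\tilde K-K)K^{-1/2}\|\ge\gamma\,\big]\le
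2n\,e^{-\gamma^2r/3};
\end{equation}
see~\cite{ss,tropp}.

\subsection{Our Results}

All results are for the graphs and the model of Section~\ref{sec:model}. The
main one is Theorem~\ref{thm:hkpr}. For any $f$ and $t$, we compute with high
probability a vector $\hat\rho$ such that
\begin{equation}\label{eq:goal}
|\hat\rho(v)-\rho_{t,f}(v)|\le\epsilon\,(\rho_{t,f}(v)+\delta)
\quad\text{for all }v\in V
\end{equation}
in $\Ot\big(1+(n+\delta^{-1})/(\epsilon^2k^2)\big)$ rounds. Taking $\delta=1/n$
gives $\ell_1$ error $2\epsilon$, and relative error $2\epsilon$ on all entries
above $1/n$.

The \emph{$\epsilon$-approximate} vectors of~\cite{cs} are those with entries
between $(1-\epsilon)\rho_{t,s}(v)-\epsilon$ and $(1+\epsilon)\rho_{t,s}(v)$
which vanish only where $\rho_{t,s}(v)\le\epsilon$. To obtain one,
use~(\ref{eq:goal}) with accuracy $\epsilon/4$ and $\delta=1$, and output
$\max\{\hat\rho-\epsilon/2,0\}$.

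Along the way we compute spectral sparsifiers (Theorem~\ref{thm:spectral}) and
PageRank for any reset probability (Theorem~\ref{thm:pr}). For global PageRank
the error is relative on every entry. The structural result behind the diffusion
algorithms, Theorem~\ref{thm:seeded}, does not depend on the model of
computation. Local clusters are found in $\Ot(1+n/k^2)$ rounds in
Theorem~\ref{thm:cluster}.

Section~\ref{sec:lower} shows that $\tilde\Omega(n/k^2)$ rounds are necessary in
the worst case for local clustering, for small constant $\ell_1$ error already
at $t=1$, and for a single entry when $t$ is unrestricted. We do not claim that
the dependence on $\epsilon$ is optimal, or the dependence on $\delta$ below
$1/n$.

\section{Fast Distributed Edge Sampling}\label{sec:sampling}

Suppose each vertex holds a vector $X(v)\in\R^{O(\log n)}$. For $e=xy$ put
\[
a_e=w_e\|X(x)-X(y)\|^2 .
\]
We want a sample with probabilities $\min\{1,a_e\}$. Let the $\xi_e$ be public,
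independent and uniform in $(0,1)$, and call $e$ \emph{selected} if
$\xi_e\le a_e$. The task is to list the selected edges without sending $X(v)$ to
all the neighbors of $v$.

Let $V_i$ be the set of vertices at machine $i$. For an edge $e=xy$ with
$x\in V_i$, $y\in V_j$ and $i<j$, put
\[
z_e=\sqrt{w_e/\xi_e}\,X(x)-\sqrt{w_e/\xi_e}\,X(y).
\]
The edge is selected exactly when $\|z_e\|\ge1$. Both machines know the list of
edges between them. Machine $i$ knows the first term of each $z_e$, and machine
$j$ knows the second. They can therefore evaluate a linear sketch of $(z_e)$
over their own link. A vertex with many selected edges could overload the links
of its home, so we first find such vertices with a small trial sample.

\begin{algorithm}
\caption{SampleEdges}\label{alg:sample}
\textbf{input:} vectors $X(v)$, a bound $B\ge\sum_e a_e$\\
\textbf{output:} the selected edges and their values $a_e$
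\begin{algorithmic}[1]
\State $B\gets\max\{B,k^2\}$
\State using sketches on each link and separate coins, draw a trial sample with
$a_e$ replaced by $a_e\cdot Ck\ln n/B$; let $T$ be the set of its endpoints
\State send $v$ and $X(v)$ to all machines, for each $v\in T$
\State decide locally which edges meeting $T$ are selected
\State using sketches on each link, find the selected edges inside $V\setminus T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sample}
Suppose $X$ is independent of the partition and $B\le n^{O(1)}$. With high
probability, SampleEdges lists the selected edges in $\Ot(1+B/k^2)$ rounds,
leaving $\Ot(k+B/k)$ of them at each machine.
\end{theorem}

\begin{proof}
Assume $B\ge k^2$. We first show how to find the selected edges inside a set
$U$, known to all machines and independent of the partition, under the
conditions
\begin{equation}\label{eq:light}
\sum_e a_e=\Ot(B),\qquad \sum_{e\ni v}a_e=\Ot(B/k)\quad\text{for all }v\in U.
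\end{equation}

\emph{The load of a link.} Put $c_e=\min\{1,a_e/\xi_e\}$. These variables are
independent, and $\E c_e=a_e(1+\ln(1/a_e))$ when $a_e\le1$. In all cases
$\E c_e=O(a_e\log n+n^{-2})$. By the Chernoff bound, (\ref{eq:light}) holds with
high probability with $c_e$ in place of $a_e$. Fix such values and reveal $V_i$.
Two more applications of the Chernoff bound give
\begin{equation}\label{eq:machine}
\sum_{v\in V_i\cap U}\ \sum_{e\ni v}c_e=\Ot(B/k),\qquad
\sum_{x\in V_i}c_{xy}=\Ot(B/k^2)\quad\text{for all }y\in U.
\end{equation}
Given $V_i$, each remaining vertex lies in $V_j$ independently with probability
$1/(k-1)$. Let $E_{ij}$ be the set of edges between $V_i\cap U$ and $V_j\cap U$.
By~(\ref{eq:machine}), $\sum_{e\in E_{ij}}c_e$ is a sum of independent terms,
one for each $y\in U\setminus V_i$, and both its mean and its largest possible
term are $\Ot(B/k^2)$. So with high probability it is at most a known integer
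$\kappa=\Ot(B/k^2)$, for all $i$ and $j$.

\emph{The sketch.} Hash $E_{ij}$ at random into $100\kappa$ buckets, and give
each edge a random sign. Machine $i$ sends its part of the signed sum of the
$z_e$ in each bucket, and machine $j$ adds its own part. Fix $e\in E_{ij}$. At
most $\kappa$ edges $e'$ have $\|z_{e'}\|\ge1$, so the probability that another
such edge shares the bucket of $e$ is at most $1/100$. The remaining edges
contribute a vector of expected squared norm at most $1/100$. Its norm exceeds
$1/5$ with probability at most $1/4$. Thus the norm of the bucket is within
$1/5$ of $\|z_e\|$ with probability at least $0.74$.

The median of $O(\log n)$ repetitions, with rounding, estimates every $\|z_e\|$
within $1/4$ with high probability. The edges whose estimate is at least $3/4$
include all selected edges. Each has $c_e\ge1/4$, so there are at most $4\kappa$
of them. The two machines exchange the vectors at their endpoints and decide
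exactly. This takes $\Ot(\kappa)$ rounds, on all links at once. Edges within one
machine need no communication.

\emph{The two samples.} The trial rates sum to at most $Ck\ln n=\Ot(B/k)$, so
they satisfy~(\ref{eq:light}) with $U=V$. With high probability
$|T|=O(k\log n)$. As $T$ is independent of the partition, each machine is home
to $O(\log n)$ of its vertices, and line~3 takes $\Ot(1)$ rounds. A vertex with
$\sum_{e\ni v}a_e>B/k$ is missed by the trial sample with probability at most
$n^{-C}$. Hence the original rates satisfy~(\ref{eq:light}) with
$U=V\setminus T$.

An edge between $U$ and $T$ is decided at the home of its endpoint in $U$. An
edge inside $T$ is decided at the home of its smaller endpoint. Selected edges
have $c_e=1$, so by~(\ref{eq:machine}) each machine is left with
$\Ot(B/k)+O(|T|\log n)$ of them.
\end{proof}

With this primitive, the construction of~\cite{lmp,klmms} can be carried out in
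our model.

\begin{theorem}\label{thm:spectral}
With high probability, the following can be computed.
\begin{enumerate}
\item[(a)] For any $\lambda\in[n^{-O(1)},n^{O(1)}]$, in $\Ot(1+n/k^2)$ rounds,
vectors $Y(v)\in\R^{O(\log n)}$ with
$R_{xy}\le\|Y(x)-Y(y)\|^2\le O(R_{xy})$ for all $x,y$.
\item[(b)] In $\Ot(1+n/(\epsilon^2k^2))$ rounds, a reweighted subgraph with
$O(\epsilon^{-2}n\log n)$ edges, spread evenly over the machines, such that
$(1-\epsilon)L\preceq\tilde L\preceq(1+\epsilon)L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose we hold a Laplacian $L'$ with $\Ot(n)$ edges such that
$K'=L'+\lambda D$ is spectrally within a factor $4$ of $K$. Write $K'=M^TM$,
where $M$ has a row for each edge and each vertex. Let $\Pi$ be a
Johnson--Lindenstrauss matrix with $O(\log n)$ rows. As in~\cite{ss}, the
columns of $\Pi MK'^{-1}$, suitably scaled, are vectors $Y(v)$ as required.
They are found by solving $O(\log n)$ systems in $K'$.

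Now run SampleEdges on $\sqrt r\,Y$, with $r=O(\log n)$ and $B=O(rn)$.
By~(\ref{eq:matrix}) the result satisfies
$\frac12K\preceq\tilde K\preceq\frac32K$. So $\tilde L$ can serve as $L'$ for
any parameter in $[\lambda/2,\lambda]$. For $\lambda\ge1$ we may take $L'=0$,
since $L\preceq2D$. Thus $O(\log n)$ repetitions prove~(a).

For (b), take $\lambda\le1/(n\,\vol(V))$ and sample with
$r=O(\epsilon^{-2}\log n)$, so that
$|x^T(\tilde L-L)x|\le\frac\epsilon2x^TKx$ for all $x$. If $x$ is $D$-orthogonal
to the kernel of $L$, then $x^TKx\le2x^TLx$. Adding a vector of that kernel to
$x$ changes neither $x^TLx$ nor $x^T\tilde Lx$.
\end{proof}

\section{Sparsifying a Graph Around a Seed}\label{sec:seeded}

Fix $\lambda$ and a distribution $f$, and let $g=\Gamma f^T$. The PageRank of
$v$ is then $\lambda d_vg(v)$. For a \emph{resolution} $N$ with
$1\le N\le n^{O(1)}$, put
\[
\omega(v)=\Gamma(v,v)+Ng(v).
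\]
Call a function $\hat g\ge0$ an \emph{$N$-guide} if
$\hat\omega(v)=\Gamma(v,v)+N\hat g(v)$ lies in $[\omega(v)/4,4\omega(v)]$ for
every $v$. The next theorem turns a guide into an accurate answer.

\begin{theorem}\label{thm:seeded}
Let $\hat g$ be an $N$-guide, let $\epsilon\le1/4$, and let
$r\ge C\epsilon^{-2}\log^2n$ for a large constant $C$. Take a sample whose
probabilities satisfy
\[
p_e\ge\min\Big\{1,\ rw_e\Big(R_e+N\big(\nabla_e\sqrt{\hat g}\big)^2\Big)\Big\},
\]
and put $\tilde g=\tilde K^{-1}f^T$. For any fixed $u:V\to[0,1]$, with high
probability:
\begin{enumerate}
\item[(i)] $\frac12K\preceq\tilde K\preceq\frac32K$;
\item[(ii)] $|\tilde g(v)-g(v)|\le\epsilon\,(g(v)+\Gamma(v,v)/N)$ for all $v$;
\item[(iii)] $|f\tilde Qu-fQu|\le\epsilon\,(fQu+1/N)$.
\end{enumerate}
\end{theorem}

The derivative of $f\Gamma\nu$ with respect to $w_e$ is
$-\nabla_eg\,\nabla_e(\Gamma\nu)$. We first bound these influences, both singly
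and in total. We then follow $f\Gamma\nu$ while the edges are gradually removed.

\subsection{The Influence of an Edge}

In this subsection the weights defining $L$ are arbitrary nonnegative numbers,
while $D$ and $\vol$ remain those of $G$. The results therefore apply to
samples as well as to $G$.

The matrix $\Gamma$ is symmetric and nonnegative, and $\lambda\Gamma d=\one$.
Consider the walk which moves from $x$ to $y$ at rate $w_{xy}/d_x$ and is killed
at rate $\lambda$. The probability that it visits $x$, starting from $u$, is
$\Gamma(u,x)/\Gamma(x,x)$. These facts and the strong Markov property give
\begin{gather}
\Gamma(u,x)\le\Gamma(x,x),\qquad
\frac1{\lambda\,\vol(V)}\le\Gamma(x,x)\le\frac1{\lambda d_x},\label{eq:max}\\
\Gamma(u,x)\,\Gamma(x,v)\le\Gamma(x,x)\,\Gamma(u,v).\label{eq:path}
\end{gather}

For positive functions $a$ and $b$ on $V$, define
\[
\JJ(a,b)=\sum_x\big(b(x)(La)(x)-a(x)(Lb)(x)\big)\ln\frac{a(x)}{b(x)} .
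\]

\begin{lemma}\label{lem:entropy}
For positive $a$ and $b$,
\[
\sum_ew_e|\nabla_ea|\,|\nabla_eb|\le a^TLb+\tfrac12\JJ(a,b),\qquad
\sum_ew_e(\nabla_e\sqrt a)^2\le\tfrac14\JJ(a,\one).
\]
\end{lemma}

\begin{proof}
For $e=xy$ put $\beta_e=a(x)b(y)$ and $\gamma_e=a(y)b(x)$. Collecting terms by
edge,
\[
\JJ(a,b)=\sum_ew_e(\beta_e-\gamma_e)\ln\frac{\beta_e}{\gamma_e}
\ge4\sum_ew_e\big(\sqrt{\beta_e}-\sqrt{\gamma_e}\big)^2 .
\]
Taking $b=\one$ gives the second claim. Since
$2\sqrt{\beta_e\gamma_e}\le a(x)b(x)+a(y)b(y)$, we also have
\[
\big(\sqrt{\beta_e}-\sqrt{\gamma_e}\big)^2\ge\max\{0,-\nabla_ea\,\nabla_eb\}.
\]
The first claim follows from $|z|=z+2\max\{0,-z\}$.
\end{proof}

\begin{lemma}\label{lem:influence}
Let $\nu\ge0$ satisfy $\|\nu\|_1\le\lambda\,\vol(V)$, and suppose
$b=\Gamma\nu\le2$ everywhere. Put $F=f\Gamma\nu$. Then:
\begin{enumerate}
\item[(a)] $\sum_ew_e(\nabla_e\sqrt g)^2=O(\log n)$;
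\item[(b)] $\sum_ew_e|\nabla_eg|\,|\nabla_eb|=O(\log n)\,(F+1/N)$;
\item[(c)] if $e=xy$ and $\omega(x)\ge\omega(y)$, then
\[
|\nabla_eg|\,|\nabla_eb|\le
2\Big(F+\frac1N\Big)\min\Big\{\omega(x),\ R_e\frac{\omega(x)}{\omega(y)}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) and (b) we may assume that $\nu\ne0$ and that $g$ and $b$ are positive.
The general case follows by adding a vanishing weight to every pair of vertices.
As $Kg=f^T$ and $Kb=\nu$, we have $b\,Lg-g\,Lb=bf-g\nu$ at each vertex. Both
$bf$ and $g\nu$ are nonnegative and sum to $F$. Jensen's inequality, applied to
each, gives
\[
\JJ(g,b)\le F\ln\frac{\sum_xf(x)g(x)}F+F\ln\frac{\sum_x\nu(x)b(x)}F
\le F\ln\frac{2\,\vol(V)}{F^2},
\]
where we used $g\le1/\lambda$. For $\nu=\lambda d$ we have $b=\one$ and $F=1$,
so Lemma~\ref{lem:entropy} gives~(a). For general $\nu$,
$g^TLb=F-\lambda g^TDb\le F$ and $F\ln(1/F)\le F\ln N+1/N$. So
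Lemma~\ref{lem:entropy} gives~(b).

For (c), note that $|\nabla_eg|\le\omega(x)/N$ and $|\nabla_eb|\le2$. This gives
the first term of the minimum. Next, (\ref{eq:path}) implies
$b(y)\ge b(x)\Gamma(x,y)/\Gamma(x,x)$, and~(\ref{eq:max}) implies
$\Gamma(x,x)-\Gamma(x,y)\le R_e$. Hence
$b(x)-b(y)\le R_e\,b(x)/\Gamma(x,x)$. By symmetry,
\[
|\nabla_eb|\le R_e\max_{z\in\{x,y\}}\frac{b(z)}{\Gamma(z,z)} .
\]
Summing~(\ref{eq:path}) against $f$ and $\nu$ gives
$g(z)b(z)\le\Gamma(z,z)F$. Therefore
$\omega(z)b(z)/\Gamma(z,z)\le2+NF$, and so
$|\nabla_eb|\le R_e(2+NF)/\omega(y)$. This gives the second term.
\end{proof}

Part (c) explains the sampling rule. If $\omega$ is about the same at both ends
of an edge, then its resistance controls its influence. If not, a
constant-factor estimate of $\omega$ is enough to notice the edge.

\subsection{Proof of Theorem~\ref{thm:seeded}}

We use Bernstein's inequality for martingales in continuous time~\cite{vdg}. If
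a martingale starts at $0$, has jumps of size at most $j$, and has predictable
quadratic variation at most $v$, then its absolute value ever reaches $x$ with
probability at most $2\exp(-x^2/(2v+2jx))$.

\begin{proof}
\emph{Steep edges.} Call $e=xy$, with $\omega(x)\ge\omega(y)$, \emph{steep} if
$\omega(x)>64\,\omega(y)$. The vector
$(\Gamma^{1/2}\chi_v,\sqrt{N\hat g(v)})$ has squared length $\hat\omega(v)$. So
for a steep edge the triangle inequality gives
\begin{equation}\label{eq:steep}
R_e+N\big(\nabla_e\sqrt{\hat g}\big)^2\ge
\big(\sqrt{\hat\omega(x)}-\sqrt{\hat\omega(y)}\big)^2\ge\frac{\omega(x)}{16}.
\end{equation}

\emph{The process.} Let $\tau$ run from $\tau_0=\min_e\ln p_e$ to $0$, and put
$p_e(\tau)=\min\{1,e^{-\tau}p_e\}$. Take independent uniform
$\xi_e\in(0,1)$. Let $w_e(\tau)=w_e/p_e(\tau)$ if $\xi_e<p_e(\tau)$, and
$w_e(\tau)=0$ otherwise. At time $\tau_0$ we have $G$, and at time $0$ we have
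the sample. A subscript $\tau$ denotes a quantity computed from the weights
$w_e(\tau)$.

Call $e$ \emph{active} if $w_e(\tau)>0$ and $p_e(\tau)<1$. An active edge is
deleted at rate $1$, and until then $\frac{d}{d\tau}w_e(\tau)=w_e(\tau)$. In
particular each $w_e(\tau)$ is a martingale. By the hypothesis on $p_e$
and~(\ref{eq:steep}), an active edge satisfies
\begin{equation}\label{eq:active}
w_e(\tau)R_e\le e^\tau/r,\qquad\text{and}\qquad
w_e(\tau)\,\omega(x)\le16e^\tau/r\ \text{ if it is steep.}
\end{equation}

Put $\Xi_\tau=K^{-1/2}(K_\tau-K)K^{-1/2}$. Then
$\max\{\|\Xi_\tau\|-1/4,0\}$ is a submartingale, and $\|\Xi_0\|\le n^2$ always.
Doob's inequality and~(\ref{eq:matrix}) give
\begin{equation}\label{eq:doob}
\Pr\big[\sup_\tau\|\Xi_\tau\|\ge1/2\big]\le4n^2\Pr\big[\|\Xi_0\|\ge1/4\big]
\le8n^3e^{-r/48}.
\end{equation}

\emph{Stopping.} We follow $n+1$ vectors $\nu$, namely $\lambda Du$ and
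$\chi_v/\Gamma(v,v)$ for $v\in V$. Each has $\|\nu\|_1\le\lambda\,\vol(V)$. For
each, put
\[
F_\tau=f\Gamma_\tau\nu,\qquad F=f\Gamma\nu,\qquad Z=F+1/N.
\]
Stop at the first time when $\|\Xi_\tau\|\ge1/2$, or when
$|F_\tau-F|\ge\epsilon Z$ for one of these vectors. If the process is never
stopped, then (i), (ii) and (iii) hold.

Before the stopping time we have
$\frac23\Gamma\preceq\Gamma_\tau\preceq2\Gamma$ and
$N|g_\tau-g|\le\omega/4$. Thus $\omega/3\le\omega_\tau\le3\omega$, no resistance
has more than doubled, and $F_\tau+1/N\le2Z$. Moreover
$b_\tau=\Gamma_\tau\nu\le2$. For $\nu=\lambda Du$ this follows from
$\lambda\Gamma_\tau d=\one$, and for the other vectors it follows
from~(\ref{eq:max}). So Lemma~\ref{lem:influence} applies to the current
weights. Put $I_e=w_e(\tau)\nabla_eg_\tau\nabla_eb_\tau$. Combine part~(c)
with~(\ref{eq:active}), using the first term of the minimum for steep edges and
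the second for the others. Together with part~(b), this gives
\begin{equation}\label{eq:I}
\max_{e\text{ active}}|I_e|=O(e^\tau Z/r),\qquad \sum_e|I_e|=O(Z\log n).
\end{equation}

\emph{Drift and fluctuation.} For an active edge $e=xy$ let
\[
\theta_e=w_e(\tau)\,(\chi_x-\chi_y)^T\Gamma_\tau(\chi_x-\chi_y)
\le2e^\tau/r\le1/2 .
\]
By the Sherman--Morrison formula, deleting $e$ changes $F_\tau$ by
$I_e/(1-\theta_e)$. Between deletions, $F_\tau$ has derivative
$-\sum_{e\text{ active}}I_e$. Up to and including the stopping time, therefore,
\[
F_\tau-F=M_\tau+\int_{\tau_0}^\tau\sum_{e\text{ active}}
\frac{\theta_eI_e}{1-\theta_e},
\]
where $M_\tau$ is the martingale formed by the compensated jumps.
By~(\ref{eq:I}), the integral is $O(Z\log n/r)$, which is less than
$\epsilon Z/2$ in absolute value. The jumps of $M_\tau$ are $O(Z/r)$. This
includes a jump at the stopping time, whose size is determined by the state just
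before it. The predictable quadratic variation is
\[
\int\sum_{e\text{ active}}\frac{I_e^2}{(1-\theta_e)^2}
\le O\Big(\frac{Z^2\log n}r\Big)\int_{-\infty}^0e^\tau\,d\tau
=O\Big(\frac{Z^2\log n}r\Big).
\]
So the stopped martingale reaches $\epsilon Z/2$ in absolute value with
probability at most $2\exp(-\Omega(\epsilon^2r/\log n))$. A union bound over the
$n+1$ vectors, together with~(\ref{eq:doob}), shows that with high probability
the process is never stopped.
\end{proof}

\section{Computing Diffusions of Any Length}\label{sec:diffusions}

\subsection{PageRank}

It remains to find a guide. The zero function is a guide at resolution $1$, and
the answer at one resolution is a guide at twice that resolution.
Algorithm~\ref{alg:pr} repeats this step.

\begin{algorithm}
\caption{GuidedPageRank}\label{alg:pr}
\textbf{input:} a distribution $f$, a parameter $\lambda$, a power of two
$N\le n^{O(1)}$, an error bound $\epsilon\le1/4$\\
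\textbf{output:} a distribution $\hat f$ approximating $fQ$
\begin{algorithmic}[1]
\State compute the vectors $Y(v)$ of Theorem~\ref{thm:spectral}(a)
\State $r\gets C\epsilon^{-2}\log^2n$, \ $\hat g\gets0$
\For{$N'=1,2,4,\dots,N$}
  \State $X(v)\gets\sqrt r\,\big(Y(v),\sqrt{N'\hat g(v)}\big)$ for every $v$
  \State obtain $\tilde L$ from SampleEdges$(X,B)$ with $B=O(r(n+N'\log n))$
  \State $\hat g\gets(\tilde L+\lambda D)^{-1}f^T$
\EndFor
\State return $\hat f(v)=\lambda d_v\hat g(v)$ for every $v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pr}
GuidedPageRank takes $\Ot\big(1+(n+N)/(\epsilon^2k^2)\big)$ rounds. For any
fixed $u:V\to[0,1]$, with high probability its output satisfies
\begin{equation}\label{eq:test}
|\hat fu-fQu|\le\epsilon\,(fQu+1/N).
\end{equation}
If $f$ is uniform and $N\ge n$, then with high probability every entry of
$\hat f$ has relative error at most $2\epsilon$. Consequently, for any
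$0<\alpha<1$, all entries of the global PageRank vector can be computed to
relative error $\epsilon$ in $\Ot(1+n/(\epsilon^2k^2))$ rounds.
\end{theorem}

\begin{proof}
We claim that each iteration starts with an $N'$-guide $\hat g$ for which
$\sum_ew_e(\nabla_e\sqrt{\hat g})^2=O(\log n)$, where the weights are those of
$G$. This holds at the start, because $g(v)\le\Gamma(v,v)$ by~(\ref{eq:max}).

If the claim holds for an iteration, then the bound $B$ is valid, and
Theorems~\ref{thm:sample} and~\ref{thm:seeded} apply. By (ii),
\[
2N'|\tilde g(v)-g(v)|\le\tfrac12\big(\Gamma(v,v)+2N'g(v)\big),
\]
so $\tilde g$ is a $2N'$-guide. Put $y=\sqrt{\tilde g}$.
Lemma~\ref{lem:influence}(a), applied to the sample, gives
$y^T\tilde Ly=O(\log n)$. Also $\lambda y^TDy=1$. By (i),
$y^TLy\le y^TKy\le2y^T\tilde Ky=O(\log n)$. This proves the claim.

There are $O(\log n)$ iterations. Each draws a sample of
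$\Ot(\epsilon^{-2}(n+N))$ edges and solves one system on it, which gives the
number of rounds. The output is $f\tilde Q$ for the last sample. It is a
distribution, and~(\ref{eq:test}) is (iii).

If $f$ is uniform, then $g(v)\ge\Gamma(v,v)/n$, and (ii) gives relative error
$2\epsilon$. In this case $f\ge d^T/(n\,\vol(V))$ and $d^TQ=d^T$. So all entries
of $fQ$ are at least $n^{-O(1)}$, and restricting $\lambda$ as in
Section~\ref{sec:defs} has a negligible relative effect.
\end{proof}

\subsection{Heat Kernel Pagerank}

We will write $H_t$ as a combination of powers of $Q$. For relative errors to
survive, the coefficients must be small, and the powers used must not be much
larger than $H_t$ in any entry. The next two lemmas provide these properties.

\begin{lemma}\label{lem:coeff}
Let $\ell\ge3$ be an integer, $J=16\ell^6$ and $W=J/\ell$. There are real
numbers $c_0,\dots,c_W$ with $\sum_i|c_i|\le11$ such that
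\[
\Big|e^{-x}-\sum_{i=0}^Wc_i(1+x/J)^{-(J+i)}\Big|\le12e^{-\ell}
\quad\text{for all }x\ge0 .
\]
\end{lemma}

\begin{proof}
Put $\beta=\ln(1+x/J)$. Then $e^{-x}=e^{-J\beta}\psi(\beta)$, where
\[
\psi(\beta)=\exp\big(-J(e^\beta-1-\beta)\big)=\sum_{a\ge0}\psi_a\beta^a .
\]
On the complex disc $|\beta|\le J^{-1/2}$ we have $|\psi|\le e$. Hence
$|\psi_a|\le eJ^{a/2}$.

Let $q$ be a polynomial of degree at most $\ell$, and let $\|q\|$ be its maximum
modulus on $[0,W]$. Markov's inequality for polynomials says that
$\|q'\|\le(2\ell^2/W)\|q\|$. In particular $\|q\|\le2\max_i|q(i)|$, where $i$
ranges over $0,\dots,W$. Since $2\ell^2\sqrt J/W=1/2$, the linear functional
$\mathcal Tq=\sum_{a\le\ell}(-1)^a\psi_aq^{(a)}(0)$ satisfies
\[
|\mathcal Tq|\le e\sum_{a}2^{-a}\|q\|\le11\max_i|q(i)| .
\]
By the Hahn--Banach theorem, $\mathcal Tq=\sum_ic_iq(i)$ for some $c_i$ with
$\sum_i|c_i|\le11$. They can be found locally by linear programming.

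Suppose $\beta\le\ell/J$, so that $i\beta\le1$ for $i\le W$. Take
$q(z)=\sum_{a\le\ell}(-\beta z)^a/a!$. Then
$\mathcal Tq=\sum_{a\le\ell}\psi_a\beta^a$, and so
\[
\Big|\psi(\beta)-\sum_ic_ie^{-i\beta}\Big|\le
\frac{11}{(\ell+1)!}+e\sum_{a>\ell}\Big(\frac{\ell}{\sqrt J}\Big)^a
\le12e^{-\ell}.
\]
Multiplying by $e^{-J\beta}\le1$ proves the lemma in this case. If
$\beta>\ell/J$, the left side above is at most $12$, and
$e^{-J\beta}<e^{-\ell}$.
\end{proof}

The case $t'\ge t$ of the next lemma is a continuous-time form of the
Blakley--Dixon inequality, proved by Sa\u{g}lam~\cite{saglam}. We need both
cases, and Lemma~\ref{lem:entropy} gives them together.

\begin{lemma}\label{lem:harnack}
For $t,t'>0$ and $s,v\in V$, we have
$\HH_{t'}(s,v)\ge\HH_t(s,v)^{\max\{t'/t,\,t/t'\}}$.
\end{lemma}

\begin{proof}
Let $a$ and $b$ be positive with $a^TDa=b^TDb=1$, and put $F(t)=b^TDH_ta$. Fix
$t$, and set $a_\tau=H_\tau a$ and $b_\tau=H_{t-\tau}b$. For every
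$\tau\in[0,t]$ we have $F(t)=a_\tau^TDb_\tau$ and $F'(t)=-a_\tau^TLb_\tau$. Let
\[
\mathcal E(\tau)=\sum_xd_xa_\tau(x)b_\tau(x)\ln\frac{a_\tau(x)}{b_\tau(x)} .
\]
Differentiate, using $D\dot a_\tau=-La_\tau$ and $D\dot b_\tau=Lb_\tau$. By
Lemma~\ref{lem:entropy},
\[
-\mathcal E'(\tau)=\JJ(a_\tau,b_\tau)+2a_\tau^TLb_\tau\ge2|F'(t)| .
\]
By Jensen's inequality, both $\mathcal E(0)$ and $-\mathcal E(t)$ are at most
$F(t)\ln(1/F(t))$. Integrating gives $t|F'(t)|\le F(t)\ln(1/F(t))$.

Thus $y=\ln(1/F)$ satisfies $|y'(t)|\le y(t)/t$. It follows that $y(t)/t$ is
nonincreasing and $t\,y(t)$ is nondecreasing, which is the stated inequality for
$F$. Finally, let $a\to\chi_s/\sqrt{d_s}$ and $b\to\chi_v/\sqrt{d_v}$.
\end{proof}

\begin{algorithm}
\caption{GuidedHeatKernel}\label{alg:hk}
\textbf{input:} a distribution $f$, a diffusion parameter $t$, error bounds
$\epsilon,\delta$\\
\textbf{output:} estimates $\hat\rho(v)$ of $\rho_{t,f}(v)$
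\begin{algorithmic}[1]
\State $\ell\gets\lceil C\ln n\rceil$; take $J$, $W$, $c_i$ from
Lemma~\ref{lem:coeff}
\State $\lambda\gets J/t$, \ $N\gets2^{\lceil\log_2(1/\delta)\rceil}$, \
$\epsilon'\gets\epsilon/(3000J)$, \ $f_0\gets f$
\For{$j=1,\dots,J+W$}
  \State $f_j\gets$ GuidedPageRank$(f_{j-1},\lambda,N,\epsilon')$, with fresh coins
\EndFor
\State return $\hat\rho=\sum_{i=0}^Wc_if_{J+i}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hkpr}
Let $G$ be an undirected graph with polynomially bounded integer weights,
randomly partitioned among $k$ machines. For any distribution $f$, any $t\ge0$,
and any $\epsilon,\delta\in[n^{-O(1)},1]$, GuidedHeatKernel takes
\[
\Ot\Big(1+\frac{n+\delta^{-1}}{\epsilon^2k^2}\Big)
\]
rounds, and with high probability
$|\hat\rho(v)-\rho_{t,f}(v)|\le\epsilon(\rho_{t,f}(v)+\delta)$ for all $v$.
\end{theorem}

\begin{proof}
The number of rounds follows from Theorem~\ref{thm:pr}, since $J$ is
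polylogarithmic. Write $\rho=\rho_{t,f}$ and
$\zeta=12e^{-\ell}\sqrt{\vol(V)}$. Choose $C$ so that
$\zeta\le\epsilon\delta/2$.

We have $Q=(I+\frac tJ(I-P))^{-1}$. Apply Lemma~\ref{lem:coeff} to the
eigenvalues of the symmetric matrix $tD^{-1/2}LD^{-1/2}$ and conjugate by
$D^{1/2}$. This gives, for every $v$,
\begin{equation}\label{eq:e1}
\Big|\rho(v)-\sum_ic_i\,(fQ^{J+i})(v)\Big|\le\zeta .
\end{equation}

Next let $J\le j\le J+W$. Then $Q^j=\E H_{t'}$, where $t'$ is a sum of $j$
independent exponential variables of mean $t/J$. Except with probability
$2\exp(-\Omega(J/\ell^2))\le e^{-\ell}$, we have $|t'/t-1|\le3/\ell$. In that
event Lemma~\ref{lem:harnack} gives $\HH_t\ge\HH_{t'}^{1+4/\ell}$ entrywise. By
considering separately the entries of $\HH_{t'}$ above and below $e^{-\ell}$, we
get $\HH_{t'}\le e^4\HH_t+e^{-\ell}$. Hence
\begin{equation}\label{eq:e2}
(fQ^j)(v)\le e^4\rho(v)+\zeta .
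\end{equation}

Finally, apply~(\ref{eq:test}) in every call to all the functions
$u=Q^i\chi_v$ with $v\in V$ and $i\le2J$. They take values in $[0,1]$ and do not
depend on the coins. For fixed $j$ and $v$, the quantity
$f_iQ^{j-i}\chi_v+1/N$ then changes by a factor in
$[1-\epsilon',1+\epsilon']$ each time $i$ increases by one. Going from $i=0$ to
$i=j\le2J$ gives
\begin{equation}\label{eq:e3}
|f_j(v)-(fQ^j)(v)|\le4J\epsilon'\big((fQ^j)(v)+\delta\big).
\end{equation}
By (\ref{eq:e1}), (\ref{eq:e2}) and (\ref{eq:e3}),
\[
|\hat\rho(v)-\rho(v)|\le44J\epsilon'\big(e^4\rho(v)+\zeta+\delta\big)+\zeta
\le\epsilon(\rho(v)+\delta),
\]
as required.
\end{proof}

\section{Local Cluster Detection}\label{sec:cluster}

For clustering we need only the values of cuts, so the sparsifier of
Theorem~\ref{thm:spectral} suffices. Both the diffusion and the sweep take place
in it. The analysis follows the lines of~\cite{ot,kl}.

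\begin{algorithm}
\caption{SparsifiedLocalCluster}\label{alg:cluster}
\textbf{input:} a seed $s$, a target volume $\varsigma$, a target Cheeger ratio
$\phi$, a parameter $\eta$\\
\textbf{output:} a set $T$, each machine learning which of its vertices lie in $T$
\begin{algorithmic}[1]
\State $t\gets\eta\ln\varsigma/(96\phi)$
\For{$O(\log n)$ independent trials}
  \State compute a sparsifier with $\frac12L\preceq\tilde L\preceq\frac32L$ and
  weights $\tilde w$
  \State $h\gets\exp(-tD^{-1}\tilde L)\,\chi_s/d_s$
  \State sweep $h$, considering the sets of volume at most $17\varsigma^{1+\eta}$
\EndFor
\State return the set $T$ with the least value of $\tilde w(\partial T)/\vol(T)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cluster}
Let $\varsigma\ge3$ and $1/\ln\varsigma\le\eta\le1$, and assume
$34\varsigma^{1+\eta}\le\vol(V)$. SparsifiedLocalCluster takes $\Ot(1+n/k^2)$
rounds. Suppose $\vol(S)\le\varsigma$ and $\Phi(S)\le\phi$. Then for seeds
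making up at least half the volume of $S$, with high probability the output has
$\vol(T)\le17\varsigma^{1+\eta}$ and $\Phi(T)=O(\sqrt{\phi/\eta})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coeff}, $h$ can be found to accuracy $n^{-C}$ by solving
polylogarithmically many systems on the sparsifier. The sweep consists of a sort
and prefix sums over its $\Ot(n)$ edges. This gives the number of rounds.

Fix a sparsifier, and use the inner product $\langle a,b\rangle=a^TDb$ and its
norm. Let $\Pi$ project onto the eigenspaces of $D^{-1}\tilde L$ with eigenvalue
at most $48\phi$. Since $\one_S^T\tilde L\one_S\le\frac32\phi\,\vol(S)$, we have
$\|\one_S-\Pi\one_S\|^2\le\vol(S)/32$. Call $s\in S$ \emph{good} if
$(\Pi\one_S)(s)\ge1/2$. The other vertices of $S$ have volume at most
$\vol(S)/8$. By averaging over the sparsifier, the seeds which are good with
probability at least $1/2$ make up at least half the volume of $S$. With high
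probability, such a seed is good in some trial.

In that trial put $h_\tau=\exp(-\tau D^{-1}\tilde L)\chi_s/d_s$ and
$B=4\varsigma^{1+\eta}$. We have $\langle\Pi h_0,\one_S\rangle\ge1/2$, so
$\|\Pi h_0\|^2\ge1/(4\varsigma)$. Therefore
\[
\|h_t\|^2\ge e^{-96\phi t}/(4\varsigma)=1/B,\qquad\text{while }\|h_0\|^2\le1 .
\]
The Rayleigh quotient $h_\tau^T\tilde Lh_\tau/\|h_\tau\|^2$ equals
$-\frac12\frac d{d\tau}\ln\|h_\tau\|^2$. It is nonincreasing, because
$\|h_\tau\|^2$ is log-convex. At time $t$ it is thus at most
$\ln B/(2t)=O(\phi/\eta)$.

Let $y=\max\{h_t-1/(4B),0\}$. Since $h_t\ge0$ and $\sum_vd_vh_t(v)=1$, the
support of $y$ has volume at most $4B=16\varsigma^{1+\eta}$, and
$\|y\|^2\ge\|h_t\|^2-1/(2B)\ge\|h_t\|^2/2$. So
$y^T\tilde Ly=O(\phi/\eta)\|y\|^2$. Degrees in the sparsifier are at most
$\frac32d_v$, and the Cauchy--Schwarz inequality gives
\[
\sum_e\tilde w_e|\nabla_e(y^2)|\le\big(y^T\tilde Ly\cdot3\|y\|^2\big)^{1/2}
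=O\big(\sqrt{\phi/\eta}\big)\,\|y\|^2 .
\]
The left side is the integral of $\tilde w(\partial T)$ over the level sets $T$
of $y^2$, and $\|y\|^2$ is the integral of their volumes. So one of them has
$\tilde w(\partial T)/\vol(T)=O(\sqrt{\phi/\eta})$. In every trial, each set
considered has $w(\partial T)\le2\tilde w(\partial T)$ and
$\vol(T)\le\vol(V)/2$. The bound on the output follows.
\end{proof}

Constant $\eta$ gives Cheeger ratio $O(\sqrt\phi)$. Taking
$\eta=1/\ln\varsigma$ gives volume $O(\varsigma)$ and Cheeger ratio
$O(\sqrt{\phi\log\varsigma})$.

\section{Lower Bounds in the $k$-Machine Model}\label{sec:lower}

Our first bound counts the information that the machines must receive, in the
manner of~\cite{knpr,prs2}.

\begin{theorem}\label{thm:lower}
There is a constant $\epsilon_0>0$ such that, for $2\le k\le\sqrt n$, solving
either of the following problems with probability $0.99$ on simple connected
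unweighted graphs requires $\Omega(n/(k^2\log n))$ rounds.
\begin{enumerate}
\item[(a)] Compute $\rho_{1,s}$ with $\ell_1$ error at most $\epsilon_0$.
\item[(b)] Find a set $T$ with $\vol(T)\le\vol(V)/2$ and
$\Phi(T)\le\epsilon_0$, in a graph of volume $\Theta(n^2)$ which has a set $S$
of volume $\Theta(n)$ and Cheeger ratio $O(1/n)$. This holds however the seed is
chosen.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=4q+1$, and let $z\in\{0,1\}^q$ be uniformly random. The vertices are $s$
and $x_i,y_i,a_i,b_i$ for $1\le i\le q$. The $y_i$ form a clique, and $s$ is
joined to $y_1$ and to every $x_i$. The vertex $a_i$ is joined to $b_i$. It is
also joined to $x_i$ if $z_i=0$, and to $y_i$ if $z_i=1$. Let $S$ be the side of
the bridge $sy_1$ which contains $s$. We show that a solution to either problem
lets the home of each $b_i$ guess $z_i$, with at most $0.01q$ wrong guesses in
all.

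In (a), if $z_i=0$, the walk $s,x_i,a_i,b_i$ shows that
$\rho_{1,s}(b_i)\ge1/(70q)$ for large $q$. The total mass outside $S$ is at most
$1/q$. Guess $z_i=0$ when the estimate at $b_i$ exceeds $1/(140q)$. This makes
$O(\epsilon_0q+1)$ errors.

In (b), let $\beta$ be the number of edges leaving $T$. The set $T$ contains at
most $2q/3$ clique vertices, so these have total volume $O(\beta)$. Apart from
$s$ and the clique, the graph consists of pendant paths with at most three
vertices. All but $\beta$ of these paths lie wholly on the same side of the cut
as the vertex they hang from. If $s\notin T$, then $\vol(T)=O(\beta)$, which is
impossible for small $\epsilon_0$. So $s\in T$. Also $\vol(T)=O(q+\beta)$, which
gives $\beta=O(\epsilon_0q)$. Guessing $z_i=0$ exactly when $b_i\in T$ makes
$O(\beta)$ errors.

Allowing for failure, the expected number of errors is at most $0.02q$. Call $i$
\emph{hidden} if the home of $b_i$ holds none of $a_i,x_i,y_i$. These events are
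independent and have probability $(1-1/k)^3\ge1/8$. We can therefore fix the
partition and the coins so that at least $q/10$ indices are hidden and the
expected number of errors is at most $0.03q$. The average error probability over
the hidden indices is then at most $0.3$.

The hidden bits which a machine must guess are independent of each other and of
its part of the graph. In $R$ rounds it receives $O((Rk+1)\log n)$ bits,
counting the name of the seed. By Fano's inequality, summed over the machines,
$k(Rk+1)\log n=\Omega(q)$. The bound follows.
\end{proof}

When $t$ is unrestricted, even a single entry is this expensive. We use the
result of~\cite{prs1} that deciding with high probability whether two given
vertices are connected requires $\tilde\Omega(n/k^2)$ rounds.

\begin{theorem}\label{thm:lowerentry}
Suppose an algorithm works with high probability for all $t$ on the graphs of
Section~\ref{sec:model}, which may be disconnected and have weighted loops. If
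it estimates a prescribed entry of $\rho_{t,s}$ within $1/3$, or computes a
$\frac14$-approximate vector, then it requires $\tilde\Omega(n/k^2)$ rounds.
\end{theorem}

\begin{proof}
Take an unweighted graph with vertices $s$ and $v$. Add a loop of weight $n^3$
at $v$, and a loop of weight $1$ at every other vertex. This needs no
communication. If $s$ and $v$ are in different components, then
$\rho_{t,s}(v)=0$. Otherwise $v$ has a $1-O(1/n)$ fraction of the volume of
their component, and $\rho_{t,s}(v)\ge0.9$ for a sufficiently large $t$,
polynomial in $n$. Either kind of output distinguishes the two cases.
\end{proof}

\end{document}
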